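\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Sinf}{\mathbf{S}}
\newcommand{\sheaf}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cre}[1]{\langle #1\rangle}
\newcommand{\Hom}{\operatorname{Hom}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Stirling classes in information cohomology]{Stirling classes in information cohomology and the stability of generalized multinomial coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vigneaux proved that, in information cohomology, the scaling limit of a combinatorial cocycle is a probabilistic cocycle. We study how far this correspondence extends from cocycles to cohomology classes. The obstructions, which we call \emph{Stirling classes}, are the nontrivial classes that arise as limits of combinatorial coboundaries; Shannon entropy is the classical example. For information structures with finitely many variables and outcomes, we prove that there is no Stirling class in degree $2$, for any scaling exponent $\alpha>0$. In contrast, for every degree $n\geq3$ and every integer $\alpha\geq2$, we construct such a structure with an explicit Stirling class. The remaining exponents in degrees $n\geq 3$ are left open. The result in degree $2$ rests on a stability theorem: on each of these structures, a solution of the multiplicative chain rule up to an error that is a nondecreasing function of the sample size lies within a constant multiple of that error, on the logarithmic scale, from an exact solution. No nondegeneracy is required. We show that $1$ is the only degree in which such a stability theorem holds.
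\end{abstract}

\maketitle
\tableofcontents

\section{Motivations and main results}\label{sec:intro}

The logarithm of $N!$ grows like $N\ln N$, faster than any multiple of $N$. In the quotient that defines a multinomial coefficient this excess cancels, and what remains is Shannon entropy:
\begin{equation}\label{eq:stirling}
\ln N!-\sum_{i=1}^s\ln (p_iN)!=N S_1(p_1,\dots,p_s)+o(N),\qquad S_1(p)=-\sum_{i=1}^s p_i\ln p_i .
\end{equation}
Vigneaux \cite{V} interpreted both sides in \emph{information cohomology}, a theory introduced by Baudot and Bennequin \cite{BB} and developed in \cite{V2}. Multinomial coefficients are $1$-cocycles with values in a module $\sheaf G$ of functions of histograms. Under a nondegeneracy hypothesis, every such cocycle is a Fonten\'e-Ward coefficient, obtained by replacing $N!$ with a product $D_1\cdots D_N$. Shannon entropy and the Tsallis entropies $S_\alpha$ are $1$-cocycles with values in modules $\sheaf F_\alpha$ of functions of probability laws. Finally, in every degree, if the logarithm of a combinatorial cocycle has a limit at the scale $N^\alpha$, that limit is a cocycle with values in $\sheaf F_\alpha$ \cite[Prop.~7]{V}.

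One would like this last result to relate cohomology classes, and not only cocycles. Formula \eqref{eq:stirling} shows that there is an obstruction, since its left side is a coboundary and $S_1$ is not. We call \emph{Stirling class} a nonzero class in $H^n(\Sinf,\sheaf F_\alpha)$ represented by the limit of a combinatorial coboundary. Is Shannon entropy the only one?

Throughout, information structures have finitely many variables, each with finitely many outcomes. In degree $1$, the classical characterizations of entropy imply that the only Stirling classes are the multiples of $S_1$ (Proposition~\ref{prop:degree1}). We prove the following in higher degrees.
\begin{enumerate}
\item In degree $2$ there is no Stirling class, on any structure and for any $\alpha>0$ (Theorem~\ref{thm:degree2}).
\item For every degree $n\geq3$ and every integer $\alpha\geq2$, some structure carries a Stirling class in $H^n(\Sinf,\sheaf F_\alpha)$ (Theorem~\ref{thm:stirling}).
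\end{enumerate}
Thus, for an integer $\alpha\geq2$, the asymptotic correspondence respects cohomology classes on all structures if and only if the degree is at most $2$. The simplest of the new classes involves three binary variables, whose joint law is a $2\times 3$ table with columns $a,b,c$. It has degree $3$ and exponent $2$, and it is represented by
\begin{equation}\label{eq:intro-class}
\det(a,b)\ln\norm{a+b}-\det(b,c)\ln\norm{b+c},
\end{equation}
where $\norm{\cdot}$ is the sum of the entries.

These results are tied to a second question: does the characterization of the Fonten\'e-Ward coefficients survive if the multiplicative relations hold only approximately? Suppose that the logarithms of the cocycle equations are satisfied up to $\omega(N)$ on histograms of $N$ samples, where $\omega$ is nondecreasing. We prove that in degree $1$ there is an exact cocycle within $K\omega(N)$, with $K$ depending only on the structure (Theorem~\ref{thm:stability}). This holds for degenerate structures too, and for every $\omega$, bounded or not. In each other degree the statement is false: it fails for errors of order $N$ in degree $0$, and, on suitable structures, for errors of order $N^2,N^3,\dots$ in every degree $n\geq2$ (Theorem~\ref{thm:unstable}).

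The study of approximate solutions of functional equations goes back to Hyers \cite{Hyers}. Sz\'ekelyhidi \cite{Sz} treated the semigroup cocycle equation with bounded error by means of invariant averages, and Proposition~\ref{prop:feith} uses a finite version of that idea. Results on the fundamental equation of information theory are surveyed by Gselmann and Maksa \cite{GM}. The loss of a logarithmic factor at a critical exponent is familiar from the counterexamples of Gajda \cite{Gajda} and Czerwik \cite{Czerwik} for additive and quadratic maps. Our examples produce this mechanism inside information cohomology, and Theorem~\ref{thm:stability} says that the equations for $1$-cocycles never contain it. As for classes of higher degree, Lazovskiy, Kazantsev and Stasenko \cite{LKS} recently showed that moments of self-information give nonzero classes in the top degree for a full product of variables, with $\alpha=1$. To our knowledge, neither approximate combinatorial cocycles nor limits of combinatorial coboundaries of degree above $1$ have been studied before.

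Section~\ref{sec:background} fixes the notation. Section~\ref{sec:tuples} constructs the exact cocycles needed to correct an approximate one. Section~\ref{sec:approx} contains the stability theorem and the counterexamples, and Section~\ref{sec:asymptotic} applies them to Stirling classes.

\section{Information structures and their cohomology}\label{sec:background}

We follow \cite[Secs.~2--3]{V}, and write $[m]=\{1,\dots,m\}$. In this article an \emph{information structure} consists of a finite poset $\Sinf$, seen as a category, and a functor that assigns a finite set $E_X$ to each object $X$ and a surjection $\pi:E_X\to E_Y$ to each arrow $\pi:X\to Y$. The axioms are these:
\begin{enumerate}
\item there is a terminal object $\mathbf 1$, and $E_{\mathbf 1}$ is a point;
\item only identity arrows give bijections;
\item if $Z\to X$ and $Z\to Y$ for some $Z$, then the product $XY$ exists in $\Sinf$ and the map $E_{XY}\to E_X\times E_Y$ is injective.
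\end{enumerate}
The objects $Y$ with $X\to Y$ form a commutative monoid of idempotents, whose real algebra is denoted by $\sheaf A_X$. A \emph{module} $\sheaf M$ is a presheaf of modules over $X\mapsto\sheaf A_X$. We leave the maps $\sheaf M_Y\to\sheaf M_X$ implicit.

An $n$-cochain $\psi\in C^n(\sheaf M)$ is a family of elements $\psi[X_1|\cdots|X_n]\in\sheaf M_{X_1\cdots X_n}$, indexed by the sequences of objects that have a product. Its coboundary is
\begin{multline}\label{eq:delta}
\delta\psi[X_1|\cdots|X_{n+1}]=X_1.\psi[X_2|\cdots|X_{n+1}]\\
+\sum_{k=1}^n(-1)^k\psi[X_1|\cdots|X_kX_{k+1}|\cdots|X_{n+1}]+(-1)^{n+1}\psi[X_1|\cdots|X_n].
\end{multline}
The cohomology of this complex is $H^\bullet(\Sinf,\sheaf M)$. The complex comes from a projective resolution of the constant module $\Rr$, so any other projective resolution computes the same groups, naturally in $\sheaf M$ \cite[Rem.~1]{V}, \cite{V2}.

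A \emph{counting function} on $X$ is an element $\nu\in\Nn^{E_X}$, and $\norm\nu$ is the sum of its values. We denote by $\epsilon_x$ the indicator of $x\in E_X$. For $\pi:X\to Y$, the marginal $\pi_*\nu$ is obtained by summing over the fibers of $\pi$, and $\nu|_{Y=y}$ is $\nu$ multiplied by the indicator of $\pi^{-1}(y)$. We take logarithms of the positive functionals of \cite{V}. Hence $\sheaf G_X$ is the space of functions $f:\Nn^{E_X}\to\Rr$ with $f(0)=0$, the map $\sheaf G_Y\to\sheaf G_X$ is composition with $\pi_*$, and
\begin{equation}\label{eq:action}
(Y.f)(\nu)=\sum_{y\in E_Y}f(\nu|_{Y=y}).
\end{equation}
Cochains with values in $\sheaf G$ are called \emph{combinatorial}. A combinatorial $0$-cochain is a function $g:\Nn\to\Rr$ with $g(0)=0$, and
\begin{equation}\label{eq:FW}
-\delta g[X](\nu)=g(\norm\nu)-\sum_{x\in E_X}g(\nu(x))
\end{equation}
is the logarithm of a Fonten\'e-Ward coefficient.

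For $\alpha>0$, we extend each Borel function of probability laws on $E_X$ to $[0,\infty)^{E_X}$ by $f(sp)=s^\alpha f(p)$, $s\geq 0$. These functions, with the same marginalization and the same action \eqref{eq:action}, form the module $\sheaf F_\alpha$ of \cite{V}. The continuous ones form a submodule $\sheaf F^c_\alpha$. Finally, let $\sheaf R_\alpha\subset\sheaf G$ be the submodule of functions such that $f(k\nu)=O(k^\alpha)$ as $k\to\infty$, for each fixed $\nu$. Inclusions and restriction to integer points give morphisms
\begin{equation}\label{eq:modules}
\sheaf F_\alpha^c\longrightarrow\sheaf F_\alpha\longrightarrow\sheaf R_\alpha\longrightarrow\sheaf G .
\end{equation}

Our examples are \emph{simplicial}: $\Sinf$ is the set of faces of a simplicial complex, including $\emptyset=\mathbf 1$, with an arrow $\sigma\to\tau$ when $\tau\subset\sigma$. In this case there is a smaller complex. Order the vertices. For a vertex $v$ and a face $\sigma$, put $e_v=1-v$ and $e_\sigma=\prod_{v\in\sigma}e_v\in\sheaf A_\sigma$. Define
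\begin{equation}\label{eq:koszul}
L^n(\sheaf M)=\bigoplus_{|\sigma|=n}e_\sigma\sheaf M_\sigma,\qquad
(\kappa f)_{\sigma}=\sum_{j=0}^n(-1)^je_{v_j}f_{\sigma\setminus v_j}\quad\text{for }\sigma=\{v_0<\dots<v_n\}.
\end{equation}
For a full simplex, the next lemma is stated in \cite[Prop.~2.1]{LKS}.

\begin{lem}\label{lem:koszul}
If $\Sinf$ is simplicial, the complex $(L^\bullet(\sheaf M),\kappa)$ computes $H^\bullet(\Sinf,\sheaf M)$, naturally in $\sheaf M$.
\end{lem}
\begin{proof}
Define modules $\sheaf Q_n$ by $\sheaf Q_n(\rho)=\bigoplus_{\sigma\subset\rho,\,|\sigma|=n}\sheaf A_\rho e_\sigma[\sigma]$, with differential $e_\sigma[\sigma]\mapsto\sum_j(-1)^je_\sigma[\sigma\setminus v_j]$. Evaluation on the generators $e_\sigma[\sigma]\in\sheaf Q_n(\sigma)$ identifies $\Hom_{\sheaf A}(\sheaf Q_\bullet,\sheaf M)$ with \eqref{eq:koszul}. Since $e_\sigma$ is idempotent, $L^n$ is an exact functor, so $\sheaf Q_n$ is projective. The complex $\sheaf Q_\bullet(\rho)$ is the tensor product, over $v\in\rho$, of the inclusions $\Rr e_v\to\Rr1\oplus\Rr v$. Each has cokernel $\Rr$, on which $v$ acts as the identity. Hence $\sheaf Q_\bullet$ is a projective resolution of $\Rr$.
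\end{proof}

\section{Tuples of outcomes}\label{sec:tuples}

An \emph{$m$-tuple} is an element $x\in E_X^m$, the object $X$ being part of the data. We regard it as a function on $[m]$, and write $x_I$ for its restriction to $I\subset[m]$. For $f\in\sheaf G_X$ and $w\in\Nn^m$, consider the cross effect, in the sense of Eilenberg and Mac Lane \cite{EM},
\begin{equation*}
f\cre x(w)=\sum_{I\subset[m]}(-1)^{m-|I|}f\Big(\sum_{i\in I}w_i\epsilon_{x_i}\Big).
\end{equation*}
It vanishes when some $w_i$ is zero. Directly from the definition,
\begin{align}
f\Big(\sum_{i=1}^mw_i\epsilon_{x_i}\Big)&=\sum_{\emptyset\neq I\subset[m]}f\cre{x_I}(w_I),\label{eq:moebius}\\
f\cre{x\circ\sigma}(w\circ\sigma)&=f\cre x(w)\quad\text{for every permutation }\sigma,\label{eq:perm}\\
f\cre{x_1,x_1,x_2,\dots,x_m}(a,b,w')&=f\cre x(a+b,w')-f\cre x(a,w')-f\cre x(b,w').\label{eq:double}
\end{align}
For a combinatorial $1$-cochain $\psi$ and $x\in E_X^m$, we abbreviate $\psi[X]\cre x$ to $\psi\cre x$.

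Let $\pi:X\to Y$ be an arrow such that $\pi x$ is not constant. Every fiber of $\pi$ misses some $x_i$, so every term of \eqref{eq:action} has zero cross effect at $x$. Since $\delta\psi[Y|X]=Y.\psi[X]-\psi[X]+\psi[Y]$, we get
\begin{equation}\label{eq:transport}
\psi\cre{\pi x}-\psi\cre x=\delta\psi[Y|X]\cre x .
\end{equation}

\begin{defi}
Let $\sim$ be the equivalence relation on nonconstant tuples generated by $x\sim\pi x$, whenever $\pi x$ is nonconstant. An equivalence class is \emph{reducible} if it contains a tuple with two equal entries. The class of a pair $x$ is \emph{associative} if $(x_1,x_1,x_2)\sim(x_1,x_2,x_2)$. All other classes are \emph{free}.
\end{defi}

If $x\sim y$ are $m$-tuples and $u:[r]\to[m]$ is onto, then $x\circ u\sim y\circ u$. It follows that associativity does not depend on the representative, and that the three types of classes are preserved by permutations of the entries.

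For $k\in\Nn^m$, let $x^k$ be the tuple in which $x_i$ is repeated $k_i$ times.

\begin{lem}\label{lem:subwords}
Let $c$ be a real function on tuples of all lengths that vanishes on constant tuples, is invariant under permutations, and is constant on each class. There is a combinatorial $1$-cocycle $\chi$ such that, for every $m$-tuple $x$,
\begin{equation}\label{eq:newton}
\chi\cre x(w)=\sum_{k_1,\dots,k_m\geq1}c(x^k)\prod_{i=1}^m\binom{w_i}{k_i}.
\end{equation}
\end{lem}
\begin{proof}
Given a counting function $\nu$ on $X$, choose a tuple $z$ with histogram $\nu$ and set $\chi[X](\nu)=\sum_{T\neq\emptyset}c(z_T)$. This does not depend on the choice of $z$. For $z=x^w$, the cross effect retains the sets $T$ that meet each of the $m$ blocks, which gives \eqref{eq:newton}.

Now let $z$ be a tuple in $E_{XY}$, with projections $z'$ in $E_X$ and $z''$ in $E_Y$. If $z'_T$ is nonconstant, then $c(z_T)=c(z'_T)$. These terms add up to $\chi[X]$. If $z'_T$ is constant, then $c(z_T)=c(z''_T)$, because either $z_T\sim z''_T$, or both tuples are constant by the injectivity axiom. These terms add up to $X.\chi[Y]$. Thus $\chi[XY]=\chi[X]+X.\chi[Y]$.
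\end{proof}

We can now prescribe the cross effect on one class without disturbing the other tuples of the same or smaller length. The combinatorial argument is modeled on the modular decomposition of graphs \cite{Gallai}. Put $\Delta g(a,b)=g(a+b)-g(a)-g(b)$.

\begin{prop}\label{prop:extension}
Let $x$ be a nonconstant $m$-tuple with class $C$, and let $F:\Nn^m\to\Rr$. Suppose that one of the following holds:
\begin{enumerate}
\item $C$ is free, $F$ vanishes when some argument is zero, and $F(w\circ\sigma)=F(w)$ for every permutation $\sigma$ with $x\circ\sigma\sim x$;
\item $C$ is associative and $F=\Delta g$ for some $g:\Nn\to\Rr$ with $g(0)=0$.
\end{enumerate}
Then there is a $1$-cocycle $\chi$ such that $\chi\cre x=F$, and $\chi\cre y=0$ for every tuple $y$ of length at most $m$ that is constant or is not equivalent to a permutation of $x$.
\end{prop}
\begin{proof}
\emph{First case.} We claim that if $u:[r]\to[m]$ is onto and $z\sim x\circ u$, then $z\circ s\in C$ for every section $s$ of $u$. Follow a chain of elementary equivalences that starts at $x\circ u$, and let $z$ be the first tuple for which the claim fails. Passing to a preimage under an arrow preserves the claim, so $z$ is the image of the preceding tuple. Therefore each $z\circ s$ is either constant or in $C$, and at least one is constant. They are not all constant: otherwise any two entries of $z$ in different fibers of $u$ would agree, and $z$ would be constant. Hence there are two sections $s,s'$, differing at a single place, with $z\circ s$ constant and $z\circ s'\in C$.

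If $m\geq3$, the tuple $z\circ s'$ has two equal entries, so $C$ is reducible. If $m=2$, suppose that $s=(i,j)$ and $s'=(i,j')$. The triple of entries in positions $(i,j,j')$ is nonconstant all along the chain up to $z$, so
\[
(x_1,x_2,x_2)\sim(z_i,z_j,z_{j'})=(z_i,z_i,z_{j'})\sim(x_1,x_1,x_2),
\]
and $C$ is associative. When $s=(i,j)$ and $s'=(i',j)$, the positions $(i',i,j)$ give the same conclusion. Since $C$ is free, the claim is proved.

Suppose now that $y\circ v\sim x\circ u$, where $y$ has length $m'\leq m$ and $v:[r]\to[m']$ is onto. For each section $s$ of $u$, the tuple $y\circ v\circ s$ lies in $C$, so its entries are distinct. Hence $m'=m$ and $v\circ s$ is a permutation. Two permutations cannot differ at exactly one place, so $\sigma=v\circ s$ is independent of $s$. We conclude that
\begin{equation}\label{eq:unique}
m'=m,\qquad v=\sigma\circ u,\qquad y\circ\sigma\sim x .
\end{equation}

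Write the Newton expansion $F(w)=\sum_{k_1,\dots,k_m\geq1}\hat F(k)\prod_i\binom{w_i}{k_i}$. Its coefficients are unique, so they have the symmetries of $F$. Set
\[
c(z)=\hat F(|u^{-1}(1)|,\dots,|u^{-1}(m)|)\quad\text{if }z\sim x\circ u\text{ for a surjection }u,
\]
and $c(z)=0$ otherwise. This is well defined by \eqref{eq:unique} with $y=x$, and it satisfies the hypotheses of Lemma~\ref{lem:subwords}. By \eqref{eq:newton} and \eqref{eq:unique}, the resulting cocycle has the required cross effects.

\emph{Second case.} Call a pair \emph{red} if it or its transpose is in $C$. Say that an $r$-tuple $z$ \emph{splits} if $[r]$ has a partition into nonempty sets $I,J$ such that $(z_i,z_j)$ is red for all $i\in I$ and $j\in J$. We check that this property is constant on classes. If $\pi z$ splits, so does $z$. Conversely, suppose that $I,J$ split $z$ and that $\pi z$ is nonconstant. If no level set of $\pi z$ meets both $I$ and $J$, the same partition splits $\pi z$. Otherwise, let $B\neq[r]$ be a level set that meets both, and $b$ the value of $\pi z$ on it. For each $l\notin B$ there is $j\in B$ with $(z_l,z_j)$ red, so $(\pi z_l,b)$ is red. Hence $B$ and its complement split $\pi z$.

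Write $g(N)=\sum_{r\geq1}\hat g(r)\binom Nr$. Set $c(z)=\hat g(r)$ if $z$ is an $r$-tuple that splits, and $c(z)=0$ otherwise. For a pair $y$ and $k_1,k_2\geq1$, the tuple $y^k$ splits exactly when $y$ is red. By Vandermonde's identity, \eqref{eq:newton} equals $\Delta g$ on red pairs. It vanishes on all other tuples of length at most $2$.
\end{proof}

\section{Approximate combinatorial cocycles}\label{sec:approx}

A \emph{weight} is a nondecreasing function $\omega:\Nn\to[0,\infty)$. For a combinatorial cochain $\psi$, we write $|\psi|\leq\omega$ if $|\psi[X_1|\cdots|X_n](\nu)|\leq\omega(\norm\nu)$ for every component and every $\nu$. We ask whether $|\delta\psi|\leq\omega$ implies $|\psi-\chi|\leq K\omega$ for some cocycle $\chi$ and some constant $K$.

In degree $0$ the answer is negative as soon as $\Sinf\neq\{\mathbf 1\}$. Indeed, \eqref{eq:FW} shows that the $0$-cocycles are the linear functions, while $g(N)=\ln N!$ satisfies $|\delta g[X](\nu)|\leq\norm\nu\ln|E_X|$.

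\subsection{Stability in degree $1$}

We begin with an approximate version of the functional equation solved in \cite[Prop.~5]{V}. For a function $f$ of two variables, set
\[
\partial f(a,b,c)=f(b,c)-f(a+b,c)+f(a,b+c)-f(a,b).
\]

\begin{prop}\label{prop:feith}
Let $\omega$ be a weight. Suppose that $f:\Nn^2\to\Rr$ vanishes on both axes and that $|\partial f(a,b,c)|\leq\omega(a+b+c)$ on $\Nn^3$. Then there is $g:\Nn\to\Rr$, with $g(0)=0$, such that $|f(a,b)-\Delta g(a,b)|\leq52\,\omega(a+b)$ on $\Nn^2$.
\end{prop}
\begin{proof}
Fix first $N\geq1$. For $0\leq x<N$ and $0\leq a\leq N$, let $x\oplus a\in\{0,\dots,N-1\}$ be the residue of $x+a$, and put
\[
\tilde f(x,a)=\begin{cases}f(x,a)&\text{if }x+a<N,\\ f(x,N-x)-f(N-x,x+a-N)&\text{otherwise.}\end{cases}
\]
For $a+b\leq N$, the expression $\tilde f(x,a)+\tilde f(x\oplus a,b)-\tilde f(x,a+b)-f(a,b)$ equals
\[
\begin{cases}
-\partial f(x,a,b)&\text{if }x+a+b<N,\\
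\partial f(N-x,x+a-N,b)&\text{if }x+a\geq N,\\
-\partial f(x,a,z)-\partial f(a,z,b-z)&\text{otherwise, where }z=N-x-a.
\end{cases}
\]
Each triple on the right has sum at most $N$. Averaging over $x$, we find that $g_N(a)=-\frac1N\sum_x\tilde f(x,a)$ satisfies $g_N(0)=0$ and
\begin{equation}\label{eq:local}
|f(a,b)-\Delta g_N(a,b)|\leq2\omega(N)\quad\text{for }a+b\leq N.
\end{equation}
Moreover, if $h:\{0,\dots,N\}\to\Rr$ and $h(N)=0$, then $\widetilde{\Delta h}(x,a)=h(x\oplus a)-h(x)-h(a)$. The same average gives
\begin{equation}\label{eq:cauchy}
\max|h|\leq2\max_{a+b\leq N}|\Delta h(a,b)|.
\end{equation}

We now patch different scales. Fix $N_0\geq1$. Let $N_{j+1}$ be the largest integer $N$ with $1\leq N<N_j$ and $\omega(N)\leq\omega(N_j)/2$; if there is none, put $N_{j+1}=0$ and stop. Then $\omega(N_j)\leq2\omega(N)$ for $N_{j+1}<N\leq N_j$. Adding linear functions does not affect \eqref{eq:local}, so we may arrange successively that $g_{N_{j+1}}$ and $g_{N_j}$ agree at $N_{j+1}$, whenever $N_{j+1}\geq 1$. By \eqref{eq:local} and \eqref{eq:cauchy}, they then differ by at most $6\omega(N_j)$ on $[0,N_{j+1}]$.

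Define $g(0)=0$ and $g=g_{N_j}$ on $(N_{j+1},N_j]$. Summing a geometric series, we get $|g-g_{N_j}|\leq12\omega(N_j)$ on $[0,N_j]$. Hence, for $N_{j+1}<a+b\leq N_j$,
\[
|f(a,b)-\Delta g(a,b)|\leq(2+24)\,\omega(N_j)\leq52\,\omega(a+b).
\]
This is the desired bound for $a+b\leq N_0$. Subtract a linear function so that $g(1)=0$. The inequalities with $b=1$ then bound each value $g(N)$ independently of $N_0$, and a diagonal subsequence as $N_0\to\infty$ gives the result.
\end{proof}

\begin{theorem}\label{thm:stability}
For every information structure with finitely many objects and outcomes, there is a constant $K$ with the following property. If $\omega$ is a weight and $\psi\in C^1(\sheaf G)$ satisfies $|\delta\psi|\leq\omega$, then $|\psi-\chi|\leq K\omega$ for some combinatorial $1$-cocycle $\chi$.
\end{theorem}
\begin{proof}
Let $M\geq3$ bound the cardinalities of the sets $E_X$. For functions on $\Nn^m$, write $F\approx F'$ if $|F(w)-F'(w)|$ is at most $\omega(\norm w)$ times a constant that depends only on the structure. The right side of \eqref{eq:transport} is bounded by $2^m\omega(\norm w)$, and there are finitely many tuples of length at most $M$. For these tuples we therefore have
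\begin{equation}\label{eq:approx-transport}
x\sim y\quad\Longrightarrow\quad\psi\cre x\approx\psi\cre y .
\end{equation}
This remains true, with the same constant, when a cocycle is subtracted from $\psi$.

We show by induction on $m\leq M$ that, after subtracting a cocycle, $\psi\cre x\approx0$ for all tuples of length at most $m$. For $m=1$ this holds because $\psi[X](k\epsilon_x)=\delta\psi[X|X](k\epsilon_x)$.

Assume it for $m-1$. By \eqref{eq:perm} and \eqref{eq:double}, $\psi\cre x\approx0$ for every $m$-tuple with two equal entries. By \eqref{eq:approx-transport}, the same is true on every reducible class. The symmetric group acts on the remaining classes of $m$-tuples. In each orbit choose one class, and in it a tuple $x$.

If the class is free, let $F(w)$ be the average of $\psi\cre x(w\circ\sigma)$ over the group of permutations $\sigma$ with $x\circ\sigma\sim x$. Then $F\approx\psi\cre x$, by \eqref{eq:perm} and \eqref{eq:approx-transport}. If the class is associative, \eqref{eq:double} and \eqref{eq:approx-transport} give
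\[
\partial(\psi\cre x)=\psi\cre{x_1,x_2,x_2}-\psi\cre{x_1,x_1,x_2}\approx0,
\]
and Proposition~\ref{prop:feith} provides $F=\Delta g\approx\psi\cre x$.

In both cases Proposition~\ref{prop:extension} gives a cocycle with cross effect $F$ at $x$. Subtract all these cocycles from $\psi$. None of them affects shorter tuples, constant tuples, or the other orbits. Now $\psi\cre x\approx0$ for each chosen $x$, hence on its whole orbit by \eqref{eq:perm} and \eqref{eq:approx-transport}. This completes the induction, and the theorem follows from \eqref{eq:moebius}.
\end{proof}

In particular, let $XY$ be a nondegenerate product in the sense of \cite[Def.~2]{V}. Every $1$-cocycle restricts on $X$, $Y$ and $XY$ to a single Fonten\'e-Ward coefficient \cite[Prop.~6]{V}. On these variables, $\exp\psi$ therefore agrees with such a coefficient up to a factor $\exp(K\omega(\norm\nu))$.

\begin{remark}
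The constant must depend on the structure, even if all sets of outcomes are small. Take binary variables $X_1,\dots,X_\ell$, together with $\mathbf 1$ and the full products $X_iX_{i+1}$. Let $W$ be the logarithm of the ordinary multinomial coefficient, and let $\psi=iW$ on $X_i$ and on $X_iX_{i+1}$. Then $|\delta\psi|\leq\omega$ for $\omega(N)=3N\ln2$. The pairs $(0,1)\in E_{X_i}^2$ are all equivalent, so by \eqref{eq:transport} a cocycle takes the same value at $\epsilon_0+\epsilon_1$ on every $X_i$. There $\psi$ takes the value $i\ln2$. Hence $K\geq(\ell-1)/12$.
\end{remark}

\subsection{Instability in higher degrees}

\begin{defi}\label{def:log}
A cochain $\Psi\in C^n(\sheaf G)$ is \emph{logarithmic of order $d$} if $\delta\Psi$ is the restriction to integer points of a cocycle with values in $\sheaf F_d^c$, and $\delta\Psi\notin\delta C^n(\sheaf R_d)$.
\end{defi}

The model is the $0$-cochain $N\ln N$, which has order $1$. The following lemma lets us look for such cochains in the complex \eqref{eq:koszul}.

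\begin{lem}\label{lem:transfer}
Let $\Sinf$ be simplicial and $f\in L^n(\sheaf G)$. Suppose that $\kappa f$ is the restriction of some $\phi\in L^{n+1}(\sheaf F_d^c)$, and that no cocycle $h\in L^n(\sheaf G)$ satisfies $f-h\in L^n(\sheaf R_d)$. Then $\Sinf$ has a logarithmic $n$-cochain of order $d$.
\end{lem}
\begin{proof}
Since $\kappa\phi$ vanishes at integer points, it vanishes everywhere by homogeneity and continuity. The class of $\phi$ has zero image in $H^{n+1}(\Sinf,\sheaf G)$ by the first hypothesis, and nonzero image in $H^{n+1}(\Sinf,\sheaf R_d)$ by the second. By Lemma~\ref{lem:koszul}, it has a representative in $C^{n+1}(\sheaf F^c_d)$ with the same two properties. Take for $\Psi$ a combinatorial primitive of this representative.
\end{proof}

\begin{ex}\label{ex:det}
Consider the six cells of a $2\times3$ table. Let $Y$ indicate the row, let $X_1$ separate the first column from the other two, and let $X_2$ separate the first two columns from the last. These variables and their joints form a simplicial structure with eight objects. It is the product of \cite[Ex.~1]{V} with a binary variable.

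A counting function on $X_1X_2Y$ is a triple of columns $a,b,c\in\Nn^2$. Its marginals on $X_1Y$ and $X_2Y$ are $(a,b+c)$ and $(a+b,c)$. An element $h\in L^2(\sheaf G)$ has components $h_1,h_2,h_{12}$ on $X_1Y$, $X_2Y$, $X_1X_2$, and $h_i(u,0)=h_i(0,v)=0$ because $X_i.h_i=0$. With the order $X_1<X_2<Y$,
\begin{equation}\label{eq:ex-kappa}
\kappa h=h_2(a+b,c)-h_2(b,c)-h_1(a,b+c)+h_1(a,b)+e_Yh_{12}.
\end{equation}
Take $f_1=f_2=\det(u,v)\ln\norm{u+v}$ and $f_{12}=0$.\footnote{Here and below, $0\ln0=0$.} The function $f_i$ vanishes on counting functions supported in one fiber of $X_i$ or of $Y$, so $f\in L^2(\sheaf G)$. We obtain
\[
\kappa f=\det(a,b)\ln\frac{\norm{a+b}}{\norm{a+b+c}}-\det(b,c)\ln\frac{\norm{b+c}}{\norm{a+b+c}}.
\]
This function is continuous and homogeneous of degree $2$, and on probability laws it equals \eqref{eq:intro-class}.

Let $h$ be a cocycle, and let $H_i$ be $h_i$ minus its transform under the exchange of the two rows. The last term of \eqref{eq:ex-kappa} is invariant under this exchange, so
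\[
H_2(a+b,c)-H_2(b,c)=H_1(a,b+c)-H_1(a,b).
\]
Setting $b=0$ gives $H_1=H_2=:H$, and then $\partial H=0$. The function $B(u,v)=H(u,v)-H(v,u)$ is therefore additive in each argument, since
\[
B(a+b,c)-B(a,c)-B(b,c)=-\partial H(a,b,c)+\partial H(a,c,b)-\partial H(c,a,b).
\]
Thus $B((k,0),(0,k))$ is a constant multiple of $k^2$. If $f-h$ had values in $\sheaf R_2$, it would be $4k^2\ln(2k)+O(k^2)$. By Lemma~\ref{lem:transfer}, this structure has a logarithmic $2$-cochain of order $2$.
\end{ex}

In the example, the cocycle condition forces an auxiliary function $B$ to be a polynomial, and a logarithmic multiple of that polynomial nearly satisfies the condition. We now build a structure in which this happens in any prescribed degree and order.

\begin{theorem}\label{thm:unstable}
For all integers $n\geq2$ and $d\geq2$, there is an information structure, with finitely many objects and outcomes, that has a logarithmic $n$-cochain $\Psi$ of order $d$. Every component of $\delta\Psi$ is $O(\norm\nu^d)$, but there is no combinatorial $n$-cocycle $\chi$ with $\Psi-\chi=O(\norm\nu^d)$.
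\end{theorem}
\begin{proof}
The second assertion follows from Definition~\ref{def:log}: continuous functions are bounded on the simplex, and functions that are $O(\norm\nu^d)$ belong to $\sheaf R_d$. For the first, we apply Lemma~\ref{lem:transfer}.

\emph{The structure.} Let $\Theta$ be the graph with vertices $s,t,p_1,\dots,p_d,q_1,\dots,q_d$ and edges $sp_i$, $p_iq_i$, $q_it$ for $i\in[d]$. Add $n$ vertices $y_1,\dots,y_n$. The objects of $\Sinf$ are the sets $\tau\cup\gamma$, where $\tau$ is a proper subset of $\{y_1,\dots,y_n\}$ and $\gamma$ is empty, a vertex of $\Theta$, or an edge of $\Theta$. Put $\tau_j=\{y_1,\dots,y_n\}\setminus\{y_j\}$, and order the vertices by
\[
y_1<\dots<y_n<s<p_1<\dots<p_d<q_1<\dots<q_d<t.
\]

Let $\Omega=[d]\times\{0,1\}$, and call the first coordinate the \emph{color}. To each vertex $v$ we attach a function $\xi_v$ on $\Omega$. For $v=s,t,y_1,\dots,y_n$ it is the color. For $v=p_i$ it is the indicator of $(i,1)$, and for $v=q_i$ it is the indicator of $(i,0)$. For a nonempty face $\sigma$, let $\Omega_\sigma$ be the image of $\Omega$ under $(\xi_v)_{v\in\sigma}$, and set
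\[
E_\sigma=\Omega_\sigma\sqcup\{0,1\}^\sigma .
\]
The set $E_\emptyset$ is a point, and arrows between nonempty faces act by projection on each of the two parts. These maps are surjective, products are unions of faces, and $E_{\sigma\cup\tau}\to E_\sigma\times E_\tau$ is injective. The second part of $E_\sigma$ ensures that only identities give bijections.

\emph{The cochain.} Consider a counting function on a face $\sigma$ that contains $y_1$. Let $\mu_k$ be its mass on the elements of $\Omega_\sigma$ of color $k$, and put $\mu=\sum_k\mu_k$ and $\hat\mu_i=\prod_{k\neq i}\mu_k$. If also $p_i\in\sigma$, let $a_i$ be its mass on the element of $\Omega_\sigma$ where $\xi_{p_i}=1$, and $b_i=\mu_i-a_i$. Since $n\geq 2$, the set $\tau_n$ contains $y_1$. Define
\[
f_{\tau_n\cup s}=\mu_1\cdots\mu_d\ln\mu,\qquad f_{\tau_n\cup p_i}=a_i\hat\mu_i\ln\mu\quad(i\in[d]),
\]
and $f_\sigma=0$ on the other faces with $n$ vertices. Because $d\geq2$, each $f_\sigma$ vanishes on counting functions supported in a single fiber of a vertex $v\in\sigma$. So $v.f_\sigma=0$, and $f\in L^n(\sheaf G)$.

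On the faces $\tau_n\cup\{s,p_i\}$ and $\tau_n\cup\{p_i,q_i\}$, formula \eqref{eq:action} gives
\[
s.f_{\tau_n\cup p_i}=0,\qquad p_i.f_{\tau_n\cup s}=b_i\hat\mu_i\ln(\mu-a_i),\qquad q_i.f_{\tau_n\cup p_i}=a_i\hat\mu_i\ln(\mu-b_i).
\]
Hence the only nonzero components of $\kappa f$ are
\begin{equation}\label{eq:class}
\begin{aligned}
(\kappa f)_{\tau_n\cup\{s,p_i\}}&=(-1)^{n-1}\,b_i\hat\mu_i\ln\frac{\mu-a_i}\mu,\\
(\kappa f)_{\tau_n\cup\{p_i,q_i\}}&=(-1)^{n-1}\,a_i\hat\mu_i\ln\frac{\mu-b_i}\mu .
\end{aligned}
\end{equation}
These expressions are homogeneous of degree $d$. They extend continuously to all nonnegative real masses, because $b_i\hat\mu_i\leq(\mu-a_i)^d$ and $a_i\hat\mu_i\leq(\mu-b_i)^d$. This is the first hypothesis of Lemma~\ref{lem:transfer}.

\emph{The obstruction.} Let $h\in L^n(\sheaf G)$ be a cocycle. Through the maps $\Omega\to\Omega_\sigma\subset E_\sigma$, we regard all its components as functions on $\Nn^\Omega$. On these functions a vertex $v$ acts by \eqref{eq:action}, using the fibers of $\xi_v$. The operators $e_v$ commute, and $e_s=e_t=e_{y_1}=\dots=e_{y_n}$.

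For each vertex $v$ of $\Theta$, put $\bar h_v=\sum_{j=1}^n(-1)^{n-j}h_{\tau_j\cup v}$. Given an edge $vv'$ of $\Theta$, expand the equation
\[
\sum_{j=1}^n(-1)^{n-j}(\kappa h)_{\tau_j\cup\{v,v'\}}=0.
\]
For $j\neq k$, the component of $h$ on $(\tau_j\cap\tau_k)\cup\{v,v'\}$ occurs twice, with opposite signs and with the operators $e_{y_j}$ and $e_{y_k}$. These terms cancel, and what remains is $e_v\bar h_{v'}=e_{v'}\bar h_v$. Using this relation along the path $s,p_i,q_i,t$, we get
\[
e_{p_i}e_{q_i}\bar h_s=e_se_{q_i}\bar h_{p_i}=e_se_{p_i}\bar h_{q_i}=e_te_{p_i}\bar h_{q_i}=e_{p_i}e_{q_i}\bar h_t .
\]
The difference $B=\bar h_s-\bar h_t$ depends only on $(\mu_1,\dots,\mu_d)$. Write its $i$-th argument first and denote the others by $\mu'$. At a counting function with masses $a$ and $b$ on $(i,1)$ and $(i,0)$, the equation $e_{p_i}e_{q_i}B=0$ reads
\[
B(a+b,\mu')-B(a,\mu')-B(b,\mu')+B(0,\mu')=0.
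\]
So $B$ is affine in each of its $d$ arguments, and $B(k,\dots,k)=O(k^d)$. On the other hand, if $f-h$ had values in $\sheaf R_d$, evaluation at $k\sum_i\epsilon_{(i,0)}$ would give
\[
B(k,\dots,k)=k^d\ln(dk)+O(k^d).
\]
This is impossible, which proves the second hypothesis of Lemma~\ref{lem:transfer}.
\end{proof}

\section{Asymptotic relation between cohomology classes}\label{sec:asymptotic}

\begin{defi}
Let $\alpha>0$. A cochain $\phi\in C^n(\sheaf F^c_\alpha)$ is the \emph{$\alpha$-limit} of $\psi\in C^n(\sheaf G)$ if every component of $\psi(\nu)-\phi(\nu)$ is $o(\norm\nu^\alpha)$ as $\norm\nu\to\infty$.\footnote{In \cite[Prop.~7]{V} one asks that $\psi(\nu_k)/\norm{\nu_k}^\alpha\to\phi(p)$ whenever $\norm{\nu_k}\to\infty$ and $\nu_k/\norm{\nu_k}\to p$. The two conditions are equivalent: a diagonal argument shows that such a $\phi$ is continuous, and then the convergence is uniform by compactness of the simplex.} A \emph{Stirling class} is a nonzero element of $H^n(\Sinf,\sheaf F_\alpha)$ represented by the $\alpha$-limit of a combinatorial coboundary.
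\end{defi}

By linearity, $H^n(\Sinf,\sheaf F_\alpha)$ has no Stirling class if and only if any two cohomologous combinatorial $n$-cocycles that have $\alpha$-limits have cohomologous limits.

Degree $1$ reduces to a classical fact. Every continuous function $u$ on $[0,1]$ that satisfies $u(x)=u(1-x)$ and
\begin{equation}\label{eq:FEITH}
u(x)+(1-x)^\alpha u\Big(\frac y{1-x}\Big)=u(y)+(1-y)^\alpha u\Big(\frac x{1-y}\Big)
\end{equation}
for $x,y\in[0,1)$ with $x+y\leq1$ is a multiple of $S_\alpha(x,1-x)$. Here $S_\alpha(p)=(\sum_ip_i^\alpha-1)/(1-\alpha)$ for $\alpha\neq1$. This is due to Tverberg \cite{Tverberg} for $\alpha=1$ and to Dar\'oczy \cite{Daroczy} otherwise.

\begin{prop}\label{prop:degree1}
The $\alpha$-limit of a combinatorial $1$-coboundary is a multiple of $S_\alpha$. If $\Sinf\neq\{\mathbf 1\}$, the Stirling classes of degree $1$ are exactly the nonzero multiples of $S_1$.
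\end{prop}
\begin{proof}
We may assume that some $E_X$ has two distinct elements $x,x'$. Let $\phi$ be the $\alpha$-limit of $-\delta g$, and put $U(a,b)=\phi[X](a\epsilon_x+b\epsilon_{x'})$. At integer points, $U(a,b)=\lim_kk^{-\alpha}\Delta g(ka,kb)$. By homogeneity and continuity, $U$ is symmetric and $\partial U=0$. So its restriction to $a+b=1$ solves \eqref{eq:FEITH}, and is a multiple of $S_\alpha$. The expression \eqref{eq:FW} is the telescoping sum $\sum_j\Delta g(\nu_1+\dots+\nu_{j-1},\nu_j)$, so $\phi$ is the same multiple of $S_\alpha$ on every object.

For $\alpha\neq1$, $S_\alpha$ is the coboundary of $\lambda\mapsto\norm\lambda^\alpha/(1-\alpha)$. For $\alpha=1$, all $1$-coboundaries with values in $\sheaf F_1$ vanish, and $S_1$ arises from \eqref{eq:stirling}.
\end{proof}

In degree $2$, Theorem~\ref{thm:stability} provides a primitive of size $O(\norm\nu^\alpha)$. This primitive need not have a limit, so we smooth it and average it over scales.

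\begin{theorem}\label{thm:degree2}
Let $\Sinf$ have finitely many objects and outcomes, and let $\alpha>0$. If $\phi$ is the $\alpha$-limit of a combinatorial $2$-coboundary, then $\phi=\delta\eta$ for some $\eta\in C^1(\sheaf F^c_\alpha)$. In particular, $H^2(\Sinf,\sheaf F_\alpha)$ contains no Stirling class.
\end{theorem}
\begin{proof}
Denote by $\norm\cdot_\infty$ the supremum of the absolute value of a continuous cochain, over all components and all probability laws. Let $V\subset C^2(\sheaf F_\alpha^c)$ be the vector space of $\alpha$-limits of combinatorial coboundaries. It contains $\delta C^1(\sheaf F^c_\alpha)$, since a continuous cochain is the limit of its own restriction to integer points. Let $K\geq 1$ be as in Theorem~\ref{thm:stability}. It suffices to find, for each nonzero $\phi\in V$, a cochain $\eta\in C^1(\sheaf F_\alpha^c)$ with
\begin{equation}\label{eq:half}
\norm\eta_\infty\leq3K\norm\phi_\infty,\qquad\norm{\phi-\delta\eta}_\infty\leq\tfrac12\norm\phi_\infty .
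\end{equation}
Indeed, we can then repeat the step with $\phi-\delta\eta\in V$ and sum a uniformly convergent series.

Let $\phi$ be the limit of $\delta\psi$. Then $|\delta\psi|\leq\omega$ for $\omega(N)=2\norm\phi_\infty N^\alpha+A$, with some constant $A\geq 0$. By Theorem~\ref{thm:stability}, after subtracting a cocycle we may assume that $|\psi|\leq K\omega$.

For $\lambda\in[0,\infty)^{E_X}$, let $\Pi(\lambda)$ be a random counting function whose entries are independent Poisson variables with means $\lambda(x)$. For $f\in\sheaf G_X$ of polynomial growth and $t\in\Rr$, set
\[
P_tf(\lambda)=e^{-\alpha t}\,\mathbb E f(\Pi(e^t\lambda)).
\]
This is continuous in $(t,\lambda)$ and vanishes at $\lambda=0$. Marginalizing or restricting $\Pi(\lambda)$ amounts, in law, to doing the same to $\lambda$. Therefore $\delta P_t\psi=P_t\delta\psi$, where $\delta$ acts on functions of real masses by \eqref{eq:delta} and \eqref{eq:action}. Moreover,
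\begin{equation}\label{eq:scaling}
P_tf(s\lambda)=s^\alpha P_{t+\ln s}f(\lambda)\quad\text{for }s>0 .
\end{equation}
As $t\to\infty$, the vector $e^{-t}\Pi(e^t\lambda)$ converges to $\lambda$ in $L^r$ for every finite $r$, uniformly for $\norm\lambda\leq1$. Since $\phi$ is continuous and homogeneous and $\delta\psi-\phi=o(\norm\nu^\alpha)$, we obtain, uniformly for $\norm\lambda\leq1$,
\begin{equation}\label{eq:poisson}
\delta P_t\psi(\lambda)=\phi(\lambda)+o(1),\qquad|P_t\psi(\lambda)|\leq2K\norm\phi_\infty\norm\lambda^\alpha+o(1).
\end{equation}

The average $\theta_T=\frac1T\int_T^{2T}P_t\psi\,dt$ satisfies the same two estimates as $T\to\infty$. Let $\eta_T\in C^1(\sheaf F^c_\alpha)$ be the cochain that agrees with $\theta_T$ on probability laws. Fix $s_0\in(0,1)$, and let $p$ be a probability law. For $s_0\leq s\leq1$, formula \eqref{eq:scaling} shifts the interval of integration by at most $|\ln s_0|$, so
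\[
\theta_T(sp)-\eta_T(sp)=O(|\ln s_0|/T).
\]
For $0\leq s\leq s_0$, both terms are bounded by $2K\norm\phi_\infty s_0^\alpha+o(1)$. These estimates are uniform in $p$ and $s$, and $s_0$ is arbitrary. Hence $\theta_T-\eta_T\to0$ uniformly for $\norm\lambda\leq1$. The coboundary at a probability law involves a bounded number of values, all at points with $\norm\lambda\leq1$. Thus $\norm{\delta\eta_T-\phi}_\infty\to0$, and $\eta_T$ satisfies \eqref{eq:half} for large $T$.
\end{proof}

The examples of the previous section show that Theorem~\ref{thm:degree2} extends to no higher degree.

\begin{theorem}\label{thm:stirling}
Let $d\geq2$ and $n\geq1$ be integers. There is an information structure, with finitely many objects and outcomes, for which $H^n(\Sinf,\sheaf F_d)$ contains a Stirling class if and only if $n\geq3$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:degree1} and Theorem~\ref{thm:degree2} exclude $n=1$ and $n=2$. For $n\geq3$, Theorem~\ref{thm:unstable} gives a logarithmic $(n-1)$-cochain $\Psi$ of order $d$. The continuous cocycle $\Phi$ that restricts to $\delta\Psi$ is its $d$-limit. If $\Phi=\delta\eta$ with $\eta\in C^{n-1}(\sheaf F_d)$, then \eqref{eq:modules} would give $\delta\Psi\in\delta C^{n-1}(\sheaf R_d)$, contrary to Definition~\ref{def:log}.
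\end{proof}

In the complex \eqref{eq:koszul}, these classes are represented by the functions \eqref{eq:class}. Like Shannon entropy, they are polynomials multiplied by logarithms of ratios of masses.

Our construction needs a nonzero polynomial of degree $d\geq2$ that vanishes on the coordinate axes. We do not know whether Stirling classes exist in some degree $n\geq3$ for $\alpha=1$, or for an exponent $\alpha$ that is not an integer.

\end{document}
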